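\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\feat}{\boldsymbol\phi}
\newcommand{\wopt}{\mathbf{w}^*}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\diam}{diam}

\title{Deriving the Teaching Risk Bounds\\ via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who imitates an expert may see only a linear image of the
features that determine the reward. Haug, Tschiatschek and Singla
bounded the resulting loss in terms of the \emph{teaching risk}. By a
separate and longer argument, they also bounded how suboptimal an
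optimal policy can appear to such a learner. In this paper, we obtain
both theorems from one identity, the least-squares fit of the true
reward weights by the learner's features. Their main theorem, the
performance guarantee, follows from three substitutions into this
identity. Their second theorem follows in a few more lines, with an
improved bound that is attained for every teaching risk up to $1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for learning from demonstrations, including those based on
inverse reinforcement learning (IRL), look for a policy whose feature
expectations are close to those of a \emph{teacher}. If the reward is
linear in the features, the Cauchy--Schwarz inequality shows that such
a policy earns almost the same reward as the teacher's
\cite{abbeel2004}.

However, the \emph{learner} may lack some of the relevant features.
Haug, Tschiatschek and Singla \cite{haug2018} model this by a linear
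map, the learner's \emph{worldview}, and measure the part of the reward
that she misses by the \emph{teaching risk}. Their main theorem says
that imitation still succeeds when this risk is small. Their second
theorem says that an optimal policy then looks nearly optimal to the
learner. They prove the first by decomposing the difference of two
feature expectations, and the second by decomposing the reward weights
and computing with a pseudoinverse.

In this paper we show that one decomposition is enough. We write the
true reward as a reward that the learner can express plus a residual.
The resulting identity holds for every vector. Evaluating it on
suitable vectors bounds its own two coefficients, and evaluating it on
a difference of feature expectations then gives the main theorem.

Our contributions are the following:
\begin{enumerate}
\item We prove the main theorem of \cite{haug2018}, with the same
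    hypothesis and conclusion, from one identity and two one-line
    estimates (Theorem~\ref{thm:gap}).
\item We deduce their second theorem without any pseudoinverse
    computation, and remove the denominator from its bound
    (Theorem~\ref{thm:subopt}).
\item We show that the improved bound is attained
    (Proposition~\ref{prop:tight}).
\end{enumerate}

The published proof of the main theorem is already short and
elementary. For that theorem in isolation our saving is small, and it
lies in the arrangement of the argument, since the tools are the same.
The larger saving is that our proof also does most of the work for the
second theorem.

\section{Related Work}\label{sec:relatedwork}

The closest work is \cite{haug2018}, which contains the only earlier
proofs of the two theorems that we know of. Its proof of the main
theorem projects the difference of feature expectations onto the kernel
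of the worldview and runs two three-line chains of estimates. Its proof
of the second theorem takes seven displays, including a six-step lower
bound for a vector defined by the Moore--Penrose pseudoinverse. That
vector is the one we call $u$. It is due to \cite{haug2018}, as are the
orthogonal splitting of the reward weights and the description of the
teaching risk as the length of a projection. Our argument differs in
that we specify $u$ by the equation it solves and use it for the main
theorem too, so that feature expectations are never decomposed.

Our proof is also related to that of Abbeel and Ng \cite{abbeel2004},
to which it reduces when the worldview is the identity. Neu and
Szepesv\'ari \cite{neu2007} observed that this guarantee depends on the
scaling of the features, an effect captured by the constant $\sigma$
below.

Outside IRL, it is classical in optimal recovery to approximate a
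linear functional by a combination of inaccurate observations, and to
bound the error by a residual term plus a noise term
\cite{marchuk1975,micchelli1977}. Our proof of Theorem~\ref{thm:gap} is
an instance of this technique. The improvement in
Theorem~\ref{thm:subopt} rests on the fact that the sine of the angle
between two rewards limits how much one can increase while the other
does not. A form of this fact appears in the study of Goodhart's law by
Karwowski et al.\ \cite[Theorem~1]{karwowski2024}, who consider proxy
rewards and not worldviews. None of these results is assumed in our
proofs.

\section{The Model}\label{sec:model}

\paragraph{Basic definitions.}
We work in the setting of \cite{haug2018}. Fix a Markov decision
process with finitely many states and actions, an initial-state
distribution, and a discount factor $\gamma \in (0,1)$. Each state $s$
has a feature vector $\feat(s) \in \R^k$ and a reward
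$\ip{\wopt}{\feat(s)}$, where $\norm{\wopt} = 1$. Vector norms are
Euclidean, and matrix norms are the corresponding operator norms.

Let $\Pi$ be the set of stochastic policies. The \emph{feature
expectations} and the \emph{performance} of $\pi \in \Pi$ are
\[
    \mu(\pi) = \E\Big(\sum_{t=0}^\infty \gamma^t \feat(s_t)\Big),
    \qquad R(\pi) = \ip{\wopt}{\mu(\pi)},
\]
where $(s_0, s_1, \dots)$ is a trajectory generated by $\pi$. A policy
is \emph{optimal} if it maximizes $R$. The set $\mu(\Pi)$ is bounded,
and we write $\diam \mu(\Pi)$ for its diameter. Our theorems use no
other property of this set.

\paragraph{Problem formulation.}
The teacher demonstrates an arbitrary policy $\pi^T$. The learner sees
a state $s$ only through $A\feat(s)$, where the matrix
$A \in \R^{\ell \times k}$ is her worldview (written $A^L$ in
\cite{haug2018}). She finds a policy $\pi^L$ for which $A\mu(\pi^L)$ is
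close to $A\mu(\pi^T)$, and we want to bound
$\vert R(\pi^T) - R(\pi^L) \vert$.

\paragraph{Assumptions on the worldview.}
We only require $A \neq 0$, which is needed for
\[
    \sigma = \sigma(A) := \min_{v \perp \ker A,\ \norm{v} = 1} \norm{Av}
\]
to be defined. By compactness, $\sigma > 0$.

\section{Teaching Risk}\label{sec:teaching-risk}

\paragraph{Definition of teaching risk.}
Following \cite{haug2018}, the \textbf{teaching risk} of $A$ is
\[
    \rho = \rho(A; \wopt) := \max_{x \in \ker A,\ \norm{x} \leq 1}
    \ip{\wopt}{x} \ \in [0,1].
\]
It is the largest change in performance that can result from a change
in feature expectations which has length at most one and is invisible
to the learner.

\paragraph{Teaching risk as a residual.}
The rewards that the learner can express have the form
$s \mapsto \ip{u}{A\feat(s)}$, with weight vector $A^\top u$. Fitting
$\wopt$ by such a vector in the least-squares sense leaves a residual
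$r \in \ker A$, so that
\begin{equation}\label{eq:identity}
    \ip{\wopt}{x} = \ip{u}{Ax} + \ip{r}{x}
    \qquad \text{for all } x \in \R^k.
\end{equation}
The residual has length $\rho$, and $u$ can be chosen of length at most
$1/\sigma$. These are the two constants in the main theorem, whose
complete proof is in Appendix~\ref{app:gap}.

\begin{theorem}[{\cite[Theorem~1]{haug2018}}]\label{thm:gap}
    If $\norm{A(\mu(\pi^T) - \mu(\pi^L))} < \varepsilon$, then
    \[
        \vert \ip{\wopt}{\mu(\pi^T) - \mu(\pi^L)} \vert
        < \frac{\varepsilon}{\sigma} + \rho \cdot \diam \mu(\Pi).
    \]
\end{theorem}

The two terms of the bound correspond to those of \eqref{eq:identity}.
The first bounds the gap between the policies under the fitted reward,
and the second bounds the error of the fit. Note that the hypothesis
enters only through the single number
$\ip{u}{A(\mu(\pi^T) - \mu(\pi^L))}$. In particular, a learner who does
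at least as well as the teacher under the fitted reward loses at most
$\rho \cdot \diam \mu(\Pi)$, even if she does not match the teacher's
feature expectations.

\paragraph{Recognizing optimality.}
We now use the same decomposition in the opposite direction, to pass
from the true reward to the fitted one.

\begin{theorem}\label{thm:subopt}
    For every optimal policy $\pi^*$ there is a unit vector
    $\wopt_L \in \R^\ell$ with
    \begin{equation}\label{eq:subopt}
        \sup_{\mu \in \mu(\Pi)} \ip{\wopt_L}{A(\mu - \mu(\pi^*))}
        \leq \norm{A} \cdot \rho \cdot \diam \mu(\Pi).
    \end{equation}
\end{theorem}

This implies Theorem~2 of \cite{haug2018}, in which the right-hand side
is divided by $\sqrt{1 - \rho^2}$. That theorem is stated under a
standing smoothness assumption on $\mu(\Pi)$, which neither its
original proof nor ours uses. For $\rho \leq 1/2$, no further
improvement is possible:

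\begin{proposition}\label{prop:tight}
    For every $t \in [0, 1/2]$ there are an instance of the model with
    $\rho = t$ and $\norm{A} = \diam \mu(\Pi) = 1$, and an optimal
    policy $\pi^*$, such that equality holds in \eqref{eq:subopt} for
    every unit vector $\wopt_L$.
\end{proposition}

We prove Theorem~\ref{thm:subopt} in Appendix~\ref{app:subopt} and
Proposition~\ref{prop:tight} in Appendix~\ref{app:tight}.

\section{Conclusions and Outlook}\label{sec:conclusions}

We derived both teaching risk bounds of \cite{haug2018} from a
least-squares fit of the reward weights. This replaces two separate
arguments by one and sharpens the second bound.

Both bounds see the environment only through $\diam \mu(\Pi)$, whereas
\eqref{eq:identity} shows that the second term in
Theorem~\ref{thm:gap} need only account for the range of
$\ip{r}{\cdot}$ on $\mu(\Pi)$. It would be interesting to know whether
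a teacher who selects new features so as to shrink this range does
better in practice than one who minimizes the teaching risk.

\begin{thebibliography}{9}

\bibitem{abbeel2004}
P.~Abbeel and A.~Y. Ng (2004).
Apprenticeship learning via inverse reinforcement learning.
In \emph{ICML}.

\bibitem{haug2018}
L.~Haug, S.~Tschiatschek and A.~Singla (2018).
Teaching inverse reinforcement learners via features and demonstrations.
In \emph{NeurIPS}, pages 8464--8473. arXiv:1810.08926.

\bibitem{karwowski2024}
J.~Karwowski, O.~Hayman, X.~Bai, K.~Kiendlhofer, C.~Griffin and
J.~Skalse (2024).
Goodhart's law in reinforcement learning.
In \emph{ICLR}. arXiv:2310.09144.

\bibitem{marchuk1975}
A.~G. Marchuk and K.~Yu. Osipenko (1975).
The best approximation of functions specified with errors at a finite
number of points.
\emph{Mat. Zametki}, 17(3):359--368.

\bibitem{micchelli1977}
C.~A. Micchelli and T.~J. Rivlin (1977).
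A survey of optimal recovery.
In \emph{Optimal Estimation in Approximation Theory}, pages 1--54.
Plenum Press.

\bibitem{neu2007}
G.~Neu and C.~Szepesv\'ari (2007).
Apprenticeship learning using inverse reinforcement learning and
gradient methods.
In \emph{UAI}. arXiv:1206.5264.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

\begin{proof}
    The symmetric matrix $A^\top A$ has kernel $\ker A$, so it maps
    $(\ker A)^\perp$ onto itself. Hence $\wopt = A^\top A v + r$ for
    some $v \perp \ker A$ and $r \in \ker A$. This is
    \eqref{eq:identity} with $u = Av$, and we make three substitutions
    in it.
    \begin{enumerate}
    \item For $x \in \ker A$ we get $\ip{\wopt}{x} = \ip{r}{x}$. As
        $r \in \ker A$, this gives $\rho = \norm{r}$.
    \item For $x = v$ we get
        $\norm{u}^2 = \ip{\wopt}{v} \leq \norm{v} \leq \norm{u}/\sigma$,
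        so $\norm{u} \leq 1/\sigma$.
    \item For $x = \mu(\pi^T) - \mu(\pi^L)$, Cauchy--Schwarz now gives
        \[
            \vert \ip{\wopt}{x} \vert
            \leq \frac{\norm{Ax}}{\sigma} + \rho \norm{x}
            < \frac{\varepsilon}{\sigma} + \rho \cdot \diam \mu(\Pi).
            \qedhere
        \]
    \end{enumerate}
\end{proof}

\section{Proof of Theorem \ref{thm:subopt}}\label{app:subopt}

\begin{proof}
    If $\rho = 1$, every unit vector satisfies \eqref{eq:subopt} by
    Cauchy--Schwarz. Otherwise, take $u$ and $r$ from
    Appendix~\ref{app:gap} and put $p = A^\top u = \wopt - r$. Since
    $p \perp r$, we have $c := \norm{p} = \sqrt{1 - \rho^2} > 0$ and
    $\ip{p}{\wopt} = c^2$. Thus $u \neq 0$ and
    $\norm{p - c^2 \wopt}^2 = c^2 - c^4 = c^2 \rho^2$.

    Let $x = \mu - \mu(\pi^*)$ with $\mu \in \mu(\Pi)$. Optimality of
    $\pi^*$ gives $\ip{\wopt}{x} \leq 0$, and therefore
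    \[
        \ip{u}{Ax} = \ip{p}{x} \leq \ip{p - c^2 \wopt}{x}
        \leq c \rho \cdot \diam \mu(\Pi).
    \]
    As $c = \norm{A^\top u} \leq \norm{A}\,\norm{u}$, the vector
    $\wopt_L = u / \norm{u}$ satisfies \eqref{eq:subopt}.
\end{proof}

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

\begin{proof}
    Let $c = \sqrt{1 - t^2}$, $\wopt = (c, t)$ and $A = (1 \;\; 0)$, so
    that $\rho = t$ and $\norm{A} = 1$. Put
    \[
        x_0 = (0,0), \qquad x_1 = (t, -c), \qquad x_2 = (-t, -c).
    \]
    The process starts in a state with feature vector $0$. From there,
    action $i \in \{0,1,2\}$ leads to an absorbing state with feature
    vector $\frac{1-\gamma}{\gamma} x_i$. Then $\mu(\Pi)$ is the convex
    hull of $x_0, x_1, x_2$. The distances between these points are
    $1$, $1$ and $2t \leq 1$, so $\diam \mu(\Pi) = 1$.

    The values of $\ip{\wopt}{x_i}$ are $0$, $0$ and $-2ct$, so the
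    policy $\pi^*$ that always takes action $0$ is optimal. Finally,
    $A\mu(\pi^*) = 0$ and $A\mu(\Pi) = [-t, t]$. The left-hand side of
    \eqref{eq:subopt} therefore equals $t$ for both unit vectors
    $\wopt_L = \pm 1$.
\end{proof}

\end{document}
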